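\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\medskip}
\newenvironment{protocol}[1][htb]
  {\renewcommand{\algorithmcfname}{Protocol}\begin{algorithm}[#1]}{\end{algorithm}}

\newcommand{\dv}{d_{\mathtt{var}}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}

\title{The Minimum Cost of Passively Secure Two-Party Computation on I.I.D. Inputs over Noisy Channels with a Free Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure two-party computation of many instances of a finite, possibly randomized, functionality $F$ with i.i.d.\ inputs against the passive adversary, when noiseless communication is free and the inputs to a noisy channel are charged. For every memoryless channel with a zero-cost input symbol and a finite positive capacity per unit cost $\bC$, we prove that the minimum cost per instance is $\sK(F)/\bC$. Here $\sK(F)$ does not depend on the channel; it is a single-letter expression optimized over chains of auxiliary random variables of arbitrary length. In particular, this determines the minimum energy of secure computation over the Gaussian channel with unlimited bandwidth. The converse needs no zero-cost symbol, and it depends on the number of rounds. For deterministic $F$, we show by recursive erasure emulation that the same formula gives, to first order, the number of uses of a binary symmetric (erasure) channel as its crossover probability tends to $1/2$. Finally, we exhibit a comparison function whose minimum cost is not attained in any bounded number of rounds.
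\end{abstract}

\section{Introduction} \label{section:introduction}

In secure computation \cite{Yao82}, two parties evaluate a function of their inputs, and each must learn only what follows from its own input and output. Over a noiseless link, few functions can be computed in this way with information-theoretic security \cite{Bea89,Kus92}; see \cite{DKRP20,BKMN22} for randomized functions. A noisy channel removes the obstacle, since it provides oblivious transfer (OT) \cite{CreKil88}, and OT suffices for every function \cite{Kil88}. The quantitative question is how much of the channel a given function consumes.

This question has mostly been studied for one target, a single OT of long strings. Its optimal rate, the OT capacity, was introduced in \cite{NasWin08} and bounded in \cite{AhlCsi13,RaoPra14}. Suda, Watanabe, and Yamaguchi \cite{SWY24} improved the lower bound for the binary symmetric channel (BSC) and the binary symmetric erasure channel (BSEC) by emulating erasures recursively, and further improvements followed in \cite{SudWat25,KoyWat26}. Two observations in \cite{SWY24} motivate the present work. The first is that the bounds nearly meet when the channel is very noisy. The second is that interaction appears to be necessary, although the converses available there could not detect it.

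Less is known for general targets. Constant-rate constructions of OT \cite{HIKN08,IKOPSW11} give a cost proportional to the size of a circuit. Lower bounds on the cost come from monotones \cite{WolWul08,WinWul14,PraPra14}, and in general they do not match the constructions.

In this paper, we determine the cost of every finite two-party functionality in the setting of capacity per unit cost \cite{Ver90}. Throughout, the adversary is passive, the inputs are i.i.d.\ with a known distribution, and noiseless communication and local computation are free. Our results are the following.
\begin{itemize}
\item If the channel has a zero-cost symbol and its capacity per unit cost satisfies $0<\bC<\infty$, then one instance of $F$ costs exactly $\sK(F)/\bC$ (Theorem \ref{theorem:main}).
\item Over any channel with $0<\bC<\infty$, protocols with $r$ noiseless messages cost at least $\sK_{r+1}(F)/\bC$, where $\sK_r(F)$ decreases to $\sK(F)$ (Theorem \ref{theorem:converse}).
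\item For deterministic $F$, the formula remains correct to first order for the BSC and BSEC with every use charged, as the crossover probability tends to $1/2$ (Theorem \ref{theorem:BSEC}).
\item When the final knowledge of the parties has a binary common part, $\sK(F)$ is given by an explicit integral. For the channels of the first item, either ten messages attain the minimum cost or no bounded number does (Theorem \ref{theorem:binary}).
\end{itemize}

For independent inputs, $\sK(F)$ is the monotone of Wolf and Wullschleger \cite{WolWul08} plus a new term. This term arises because whatever both parties know in the end may be announced openly, but each announcement destroys as much correlation as the listener could have predicted about it. The parties should therefore announce it in small pieces, choosing the speaker of each piece with care. A similar benefit of infinitely many small messages is known for communication rates \cite{MaIsh13,BGPW13}.

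Section \ref{section:problem} formulates the problem and states the main theorem, and Section \ref{section:review} collects standard tools. Sections \ref{section:protocol} and \ref{section:converse} contain the protocol and the converse. Section \ref{section:BSEC} treats the BSEC, and Section \ref{section:discussion} discusses the necessity of interaction.

\section{Problem Formulation} \label{section:problem}

Our notation is that of \cite{CsiKor11}. Logarithms are binary, $H(q)$ is the binary entropy function, $\dv$ is the variational distance, and $[n]=\{1,\ldots,n\}$. For a sequence $E_1,E_2,\ldots$, we write $E_{<t}$, $E_{\le t}$, and $E_{>t}$ for the corresponding subsequences.

A functionality $F$ consists of a distribution $P_{XY}$ of inputs and a channel $P_{UV|XY}$, all on finite alphabets. Party ${\cal P}_1$ holds $X$ and should obtain $U$, while ${\cal P}_2$ holds $Y$ and should obtain $V$. We put
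\begin{align*}
A=(X,U), \qquad B=(Y,V).
\end{align*}
We call $F$ deterministic if $(U,V)$ is a function of $(X,Y)$.

Let $W$ be a memoryless channel from ${\cal P}_1$ to ${\cal P}_2$ with input $S$ and output $Z$, on standard Borel alphabets. The input $s$ has cost $c(s)\ge0$ and output distribution $W_s$. The capacity per unit cost $\bC$ is the least constant such that
\begin{align} \label{eq:unit-cost}
I(S\wedge Z)\le \bC\,\mathbb{E}[c(S)]
\end{align}
for all input distributions. We always assume $0<\bC<\infty$. For $c\equiv1$, it is the Shannon capacity $C(W)$. We say that $W$ has a {\em free symbol} if exactly one input, denoted by $0$, has cost zero. In that case, Verd\'u \cite{Ver90} showed that
\begin{align} \label{eq:verdu}
\bC=\sup_{s\neq0}\frac{D(W_s\|W_0)}{c(s)}.
\end{align}

In a protocol for $k$ instances, the parties start with $(X^k,Y^k)\sim P_{XY}^k$ and independent private randomness. They follow a fixed finite schedule in which uses of $W$ and finite-valued noiseless messages are interleaved arbitrarily. Let $\Omega_1$ and $\Omega_2$ be their views, from which they compute outputs $\hat U^k$ and $\hat V^k$. Put $\hat A^k=(X^k,\hat U^k)$ and $\hat B^k=(Y^k,\hat V^k)$. The protocol is {\em $\varepsilon$-secure} if there are simulators $Q_{\Omega_1|A^k}$ and $Q_{\Omega_2|B^k}$ with
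\begin{align}
\dv(P_{\hat A^k\hat B^k\Omega_1},\,P_{AB}^k\,Q_{\Omega_1|A^k})&\le\varepsilon, \label{eq:security-1}\\
\dv(P_{\hat A^k\hat B^k\Omega_2},\,P_{AB}^k\,Q_{\Omega_2|B^k})&\le\varepsilon. \label{eq:security-2}
\end{align}
These conditions include correctness. Let $\Cost(F)$ be the infimum of all $R$ such that, for every $\varepsilon>0$ and all large $k$, some $\varepsilon$-secure protocol has expected total cost at most $kR$. Let $\Cost_r(F)$ be the same infimum for protocols with at most $r$ noiseless messages.

Let $G$ be the common part of $A$ and $B$ \cite{GacKor73}. That is, $G$ is the connected component containing $(A,B)$ in the bipartite graph whose edges are the pairs with $P_{AB}(a,b)>0$. It is a function of $A$ and also a function of $B$. For independent inputs, the monotone of \cite{WolWul08} leads to the bound
\begin{align} \label{eq:known}
\Cost(F)\ge I(A\wedge B|G)/\bC .
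\end{align}

A {\em disclosure} of length $r$ is a sequence of finite random variables $E_1,\ldots,E_r$ such that
\begin{align*}
E_{\le r}-G-(A,B) \mbox{ is Markov}, \qquad H(G|E_{\le r})=0,
\end{align*}
together with a partition $[r]={\cal T}_1\cup{\cal T}_2$. For $t\in{\cal T}_i$, we call ${\cal P}_i$ the speaker of $E_t$. The {\em loss} of the disclosure is
\begin{align} \label{eq:loss}
\sum_{t\in{\cal T}_1}I(E_t\wedge Y|E_{<t})+\sum_{t\in{\cal T}_2}I(E_t\wedge X|E_{<t}).
\end{align}
Let $\sL_r(F)$ be the infimum of the loss over disclosures of length $r$, and define
\begin{align} \label{eq:K}
\sK_r(F)=I(A\wedge B|G)-I(X\wedge Y)+\sL_r(F).
\end{align}
Both quantities are nonincreasing in $r$. We denote their limits by $\sL(F)$ and $\sK(F)$.

\begin{theorem} \label{theorem:main}
Suppose that $W$ has a free symbol and $0<\bC<\infty$. Then every functionality $F$ satisfies
\begin{align*}
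\Cost(F)=\frac{\sK(F)}{\bC}.
\end{align*}
\end{theorem}

This follows by combining Theorems \ref{theorem:direct} and \ref{theorem:converse} below. For the Gaussian channel with noise variance $N_0/2$ and $c(s)=s^2$, the minimum energy per instance is thus $\sK(F)N_0\ln2$. For the BSEC with erasure probability $p<1$ and crossover probability $0<q<\frac12$, with each transmitted $1$ charged one unit, the theorem applies with $\bC=(1-p)(1-2q)\log\frac{1-q}{q}$.

\section{Review of Building Blocks} \label{section:review}

\paragraph*{Precomputed OT}
In $1$-out-of-$N$ OT of length $l$, the sender inputs strings $(w_i:i\in\mathbb{Z}_N)$ of $l$ bits, and the receiver inputs an index $i$ and obtains $w_i$. A {\em random OT} gives the sender independent uniform strings $(\rho_j:j\in\mathbb{Z}_N)$ and gives the receiver $(j,\rho_j)$ for a uniform $j$. It yields a perfectly secure OT with two messages \cite{Bea95}: the receiver sends $d=j-i$, and the sender returns $w_{i'}\oplus\rho_{i'+d}$ for all $i'$.

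\paragraph*{Soft Covering}
Let $P_{XYV}$ be a finite distribution, let $\Delta>0$, and let $l=\lceil k(I(V\wedge X|Y)+\Delta)\rceil$. Given $Y^k\sim P_Y^k$, draw a codebook ${\cal C}=(V^k(j):j\in[2^l])$ of independent words from $P_{V|Y}^k(\cdot|Y^k)$. Then the expected variational distance between
\begin{align*}
2^{-l}\sum_j P_{X|YV}^k(\cdot|Y^k,V^k(j)) \quad\mbox{and}\quad P_{X|Y}^k(\cdot|Y^k)
\end{align*}
tends to $0$ as $k\to\infty$ \cite[Sec.~VII]{Cuf13}.

\paragraph*{Composition}
Suppose that subprotocols are run one after another with fresh randomness. Each depends on the past only through its inputs. We may therefore replace them, from first to last, by their ideal versions and simulators. By the triangle inequality the errors add up, provided that each subprotocol is secure for the input distribution it receives in the ideal execution.

\section{Interactive Disclosure Protocol} \label{section:protocol}

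In this section $W$ has a free symbol. We first show that an OT costs no more than the reliable transmission of one of its strings, however many strings there are.

Let $P_{\alpha\beta}$ be a finite distribution with
\begin{align} \label{eq:ratio}
P_{\alpha\beta}(a,b)\le 2^l P_\alpha(a)P_\beta(b) \quad\mbox{for all } a,b.
\end{align}
A random OT of length $l$ satisfies \eqref{eq:ratio} in either direction. Protocol \ref{protocol-sampling} samples $P_{\alpha\beta}$ using pulse position signaling. Its parameters are an input $s\neq0$ and integers $m$ and $n$. Since $\bC<\infty$, the likelihood ratio $\Lambda=dW_s^m/dW_0^m$ exists. Let
\begin{align*}
{\cal D}=\{z^m:\Lambda(z^m)\ge2^l\}, \qquad \lambda=W_0^m({\cal D}).
\end{align*}
Markov's inequality gives $\lambda\le2^{-l}$, so Step 2 is well defined by \eqref{eq:ratio}.

\begin{protocol}[h]
\caption{Sampling by Pulse Position} \label{protocol-sampling}
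\begin{algorithmic}[1]
\STATE ${\cal P}_1$ draws $J$ uniformly from $[n]$. Over $n$ slots of length $m$, it sends $(s,\ldots,s)$ in slot $J$ and $(0,\ldots,0)$ in all other slots. ${\cal P}_2$ receives the blocks $\mathbf{Z}_1,\ldots,\mathbf{Z}_n$.
\STATE ${\cal P}_2$ draws $\beta\sim P_\beta$. Independently for each $j\in[n]$, it draws a label $\alpha_j$ from
\begin{itemize}
\item $P_{\alpha|\beta}(\cdot|\beta)$ if $\mathbf{Z}_j\in{\cal D}$;
\item $\big(P_\alpha-\lambda P_{\alpha|\beta}(\cdot|\beta)\big)/(1-\lambda)$ otherwise.
\end{itemize}
It sends $(\alpha_1,\ldots,\alpha_n)$ to ${\cal P}_1$.
\STATE ${\cal P}_1$ outputs $\alpha_J$, and ${\cal P}_2$ outputs $\beta$.
\end{algorithmic}
\end{protocol}

\begin{lemma} \label{lemma:OT}
Let $\varepsilon,\Delta>0$. For all large $l$ and every $N$, a $1$-out-of-$N$ OT of length $l$ in either direction can be realized $\varepsilon$-securely, for arbitrary inputs, with three messages and cost at most $l(1/\bC+\Delta)$.
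\end{lemma}
\begin{proof}
By the precomputation of OT, it suffices to analyze Protocol \ref{protocol-sampling}. Using \eqref{eq:verdu}, choose $s$ with $c(s)/D(W_s\|W_0)<1/\bC+\Delta$, and let $m=\lfloor l(1/\bC+\Delta)/c(s)\rfloor$. The cost is $mc(s)$, whatever the value of $n$. Since $mD(W_s\|W_0)/l$ tends to a limit larger than $1$, the law of large numbers gives $W_s^m({\cal D})\ge1-\varepsilon/2$ for large $l$.

Given $(J,\beta)$, the labels are independent. For $j\neq J$, the block $\mathbf{Z}_j$ lies in ${\cal D}$ with probability $\lambda$, so $\alpha_j$ has distribution exactly $P_\alpha$. The distribution $\tilde P(\cdot|\beta)$ of $\alpha_J$ is within $\varepsilon/2$ of $P_{\alpha|\beta}(\cdot|\beta)$. Hence the view of ${\cal P}_1$ is simulated by placing its output at a uniform position among independent samples from $P_\alpha$.

For the view $\Omega_2=(\beta,(\mathbf{Z}_j,\alpha_j)_{j\in[n]})$, let $Q$ be the distribution it would have if only zeros were sent. The probability of $\alpha_J=a$ jointly with $\Omega_2$ has density
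\begin{align*}
\frac1n\sum_{j=1}^n\Lambda(\mathbf{Z}_j)\mathbf{1}[\alpha_j=a]
\end{align*}
with respect to $Q$. Under $Q$ and given $\beta$, the summands are i.i.d.\ with mean $\tilde P(a|\beta)$. The density therefore converges to $\tilde P(a|\beta)$ in $L^1(Q)$ as $n\to\infty$. For large $n$, the distribution of $(\alpha_J,\Omega_2)$ is thus within $\varepsilon$ of $Q\,P_{\alpha|\beta}$, and $Q(\cdot|\beta)$ is the required simulator.
\end{proof}

To {\em deliver} $V$ to ${\cal P}_2$ means to compute securely the functionality in which ${\cal P}_2$ obtains $V$ and ${\cal P}_1$ obtains nothing.

\begin{lemma} \label{lemma:delivery}
For every finite $P_{XYV}$ and $\Delta>0$, one OT of length $l=\lceil k(I(V\wedge X|Y)+\Delta)\rceil$, with a suitable $N$, suffices to deliver $V^k$ to ${\cal P}_2$ with error tending to $0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
${\cal P}_2$ privately draws the soft covering codebook ${\cal C}$. Consider a reference distribution in which $(Y^k,{\cal C})$ is generated in the same way, $J$ is uniform on $[2^l]$, and $X^k$ is drawn from $P_{X|YV}^k(\cdot|Y^k,V^k(J))$. Under it, $(X^k,Y^k,V^k(J))$ has distribution $P_{XYV}^k$, and $({\cal C},J)$ is independent of $X^k$ given $(Y^k,V^k(J))$. By soft covering, the reference and the actual distributions of $(X^k,Y^k,{\cal C})$ are at vanishing distance. It thus suffices to give ${\cal P}_2$ a sample of $J$ from its reference distribution conditioned on $(X^k,Y^k,{\cal C})$, and to reveal nothing else.

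Up to an arbitrarily small error, this sample can be written as $\phi(X^k,Y^k,{\cal C},\omega)$ with $\omega$ uniform on a finite cyclic group. Each ${\cal P}_i$ draws a uniform element $\omega_i$ of the group. For every possible triple $(y^k,{\cal C},\omega_2)$, ${\cal P}_1$ offers the $l$-bit string $\phi(X^k,y^k,{\cal C},\omega_1+\omega_2)$ in the OT. ${\cal P}_2$ selects its own triple, obtains $J$, and outputs $V^k(J)$. Each $\omega_i$ alone is independent of $(X^k,Y^k,{\cal C},J)$, so both views can be simulated.
\end{proof}

Protocol \ref{protocol-disclosure} applies these lemmas along a given disclosure.

\begin{protocol}[h]
\caption{Interactive Disclosure} \label{protocol-disclosure}
\begin{algorithmic}[1]
\STATE For $t=1,\ldots,r$, the parties deliver $E_t^k$ to its speaker according to $P_{E_t|XYE_{<t}}$, and the speaker announces $E_t^k$. Afterwards, both parties know $G^k$.
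\STATE The parties deliver $V^k$ to ${\cal P}_2$ according to $P_{V|XYG}$.
\STATE The parties deliver $U^k$ to ${\cal P}_1$ according to $P_{U|XYVG}$.
\end{algorithmic}
\end{protocol}

\begin{theorem} \label{theorem:direct}
If $W$ has a free symbol and $0<\bC<\infty$, then $\Cost_{4r+6}(F)\le\sK_r(F)/\bC$ for every $F$ and $r\ge1$.
\end{theorem}
\begin{proof}
With ideal deliveries, the variables in Protocol \ref{protocol-disclosure} are i.i.d.\ according to $P_{AB}P_{E_{\le r}|G}$. Besides its input and output, each party sees only the copies of $E_{\le r}$. It can simulate them, because it can compute $G$. By composition, the protocol is secure. It uses $r+2$ OTs and $r$ announcements, hence $4r+6$ messages.

Up to an arbitrarily small margin, the total length of the OTs per instance is
\begin{align}
&\sum_{t\in{\cal T}_1}I(E_t\wedge Y|X,E_{<t})+\sum_{t\in{\cal T}_2}I(E_t\wedge X|Y,E_{<t}) \nonumber\\
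&\qquad+I(V\wedge X|Y,G)+I(U\wedge Y,V|X,G). \label{eq:length}
\end{align}
By the chain rule,
\begin{align*}
&I(E_t\wedge X|Y,E_{<t})-I(E_t\wedge X|E_{<t})\\
&\qquad=I(X\wedge Y|E_{\le t})-I(X\wedge Y|E_{<t}),
\end{align*}
and the same holds with $X$ and $Y$ exchanged. The first line of \eqref{eq:length} therefore equals the loss \eqref{eq:loss} plus $I(X\wedge Y|G)-I(X\wedge Y)$. The second line equals $I(A\wedge B|G)-I(X\wedge Y|G)$. So the infimum of \eqref{eq:length} is $\sK_r(F)$, and Lemma \ref{lemma:OT} completes the proof.
\end{proof}

Expression \eqref{eq:length} shows that $\sK(F)\ge0$. If $U=V=f(X,Y)$, the disclosure $E_1=U$, $E_2=G$ with speaker ${\cal P}_2$ gives $\sK(F)\le H(U|Y)$. Thus securely computing a Boolean function never costs more than transmitting one bit, whatever its circuit size.

\section{A Converse Depending on the Number of Rounds} \label{section:converse}

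In this section $W$ need not have a free symbol. We extract an approximate disclosure from a protocol and then make it exact. The first lemma shows that this correction changes the loss by an amount independent of the number of rounds. Its proof adapts the mixing argument of \cite{AliFan04,Win16}.

\begin{lemma} \label{lemma:continuity}
For ${\cal T}\subset[r]$ and a finite distribution $P$ of $(X,E_{\le r})$, let $\ell(P)=\sum_{t\in{\cal T}}I(E_t\wedge X|E_{<t})$. If $\dv(P,P')=\theta$, then
\begin{align*}
|\ell(P)-\ell(P')|\le\theta\log|{\cal X}|+2(1+\theta)H\Big(\frac{\theta}{1+\theta}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Consider a mixture of two distributions selected by a bit $\Theta$. Then
\begin{align*}
&I(E_t\wedge X|E_{<t})-I(E_t\wedge X|E_{<t},\Theta)\\
&\qquad=I(E_t\wedge\Theta|E_{<t})-I(E_t\wedge\Theta|X,E_{<t}).
\end{align*}
Summed over ${\cal T}$, each of the two terms on the right lies in $[0,H(\Theta)]$. So $\ell$ of the mixture is within $H(\Theta)$ of the corresponding average of $\ell$.

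For $\theta>0$, let $R=(P'-P)^+/\theta$ and $R'=(P-P')^+/\theta$. Apply the preceding observation to both sides of
\begin{align*}
\frac{P+\theta R}{1+\theta}=\frac{P'+\theta R'}{1+\theta},
\end{align*}
and use $0\le\ell(R),\ell(R')\le\log|{\cal X}|$.
\end{proof}

The case $r=2$, ${\cal T}=\{2\}$ is the usual continuity of conditional mutual information. The next lemma is a robust form of the double Markov property \cite{CsiKor11}.

\begin{lemma} \label{lemma:Markov}
There is a constant $\kappa$, depending only on $P_{AB}$, such that every finite random variable $E$ satisfies
\begin{align*}
\dv(P_{EAB},P_{E|G}P_{AB})\le\kappa\sqrt{I(E\wedge A|B)+I(E\wedge B|A)}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\gamma$ be the sum under the root, and let $\mu$ be the least positive value of $P_{AB}$. For every edge $(a,b)$, Pinsker's inequality shows that $P_{E|ab}$ is within $\sqrt{\gamma/\mu}$ of both $P_{E|a}$ and $P_{E|b}$. Following a path, the distributions $P_{E|ab}$ of any two edges in one component are within $2|{\cal A}||{\cal B}|\sqrt{\gamma/\mu}$ of each other. Finally, $P_{E|g}$ is an average of these distributions.
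\end{proof}

\begin{theorem} \label{theorem:converse}
For every $F$ there is a function $\eta_F$, with $\eta_F(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds for every channel with $0<\bC<\infty$. If an $\varepsilon$-secure protocol for $k$ instances has $r$ noiseless messages and expected cost $kR$, then
\begin{align*}
\bC R\ge\sK_{r+1}(F)-\eta_F(\varepsilon).
\end{align*}
Hence $\Cost_r(F)\ge\sK_{r+1}(F)/\bC$ and $\Cost(F)\ge\sK(F)/\bC$.
\end{theorem}
\begin{proof}
Here $o(1)$ denotes a term bounded by a function of $\varepsilon$ and $F$ alone that vanishes as $\varepsilon\to0$. Let $\Pi=(M_1,\ldots,M_r)$ be the messages. By a maximal coupling conditioned on the inputs, we can define $(A^k,B^k)\sim P_{AB}^k$ on the same probability space, with the same $(X^k,Y^k)$, so that it differs from $(\hat A^k,\hat B^k)$ with probability at most $\varepsilon$. We append a virtual message $M_{r+1}=G^k$ and attribute it to ${\cal P}_2$. For $t\le r+1$, put
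\begin{align*}
\ell_t=\begin{cases}
I(M_t\wedge Y^k|M_{<t}) & \mbox{if ${\cal P}_1$ sends $M_t$},\\
I(M_t\wedge X^k|M_{<t}) & \mbox{if ${\cal P}_2$ sends $M_t$}.
\end{cases}
\end{align*}

{\em Step 1: Balance of correlation.}
As in dependence balance arguments \cite{HekWil89}, we track the mutual information between the current views, conditioned on the messages sent so far. Initially it is $kI(X\wedge Y)$. A channel use increases it by $I(\Omega_1\wedge Z|\Omega_2)\le I(S\wedge Z)$, where $\Omega_1,\Omega_2$ denote the views just before that step. A message $M_t$ of ${\cal P}_2$ is a function of $\Omega_2$, so it decreases the quantity by $I(\Omega_1\wedge M_t|M_{<t})\ge\ell_t$. Messages of ${\cal P}_1$ are symmetric. By \eqref{eq:unit-cost},
\begin{align*}
kI(X\wedge Y)+k\bC R\ge\sum_{t\le r}\ell_t+I(\hat A^k\wedge\hat B^k|\Pi).
\end{align*}
By Fano's inequality, the hats can be removed at the expense of $k\,o(1)$. Moreover,
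\begin{align*}
I(A^k\wedge B^k|\Pi)=H(G^k|\Pi)+I(A^k\wedge B^k|\Pi,G^k),
\end{align*}
and $H(G^k|\Pi)\ge\ell_{r+1}$. Therefore
\begin{align}
&kI(X\wedge Y)+k\bC R \nonumber\\
&\qquad\ge\sum_{t\le r+1}\ell_t+I(A^k\wedge B^k|\Pi,G^k)-k\,o(1). \label{eq:balance}
\end{align}

{\em Step 2: The messages concern only $G^k$.}
By \eqref{eq:security-2}, the distribution of $(A^k,B^k,\Pi)$ is within $2\varepsilon$ of one in which $A^k-B^k-\Pi$ is Markov. The symmetric statement follows from \eqref{eq:security-1}. Lemma \ref{lemma:continuity} gives
\begin{align} \label{eq:leakage}
I(\Pi\wedge A^k|B^k)+I(\Pi\wedge B^k|A^k)\le k\,o(1).
\end{align}
Let $J$ be uniform on $[k]$ and independent of everything else. Let $E$ be either of
\begin{align*}
E'&=(J,\Pi,G^k,A_{<J},B_{<J}),\\
E''&=(J,\Pi,G^k,X_{<J},Y_{>J}).
\end{align*}
Both are functions of $(J,\Pi,A_{<J},B^k)$. Since the pairs $(A_i,B_i)$ are i.i.d.,
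\begin{align*}
I(E\wedge A_J|B_J)&\le\frac1k\sum_{i=1}^kI(\Pi\wedge A_i|A_{<i},B^k)\\
&=\frac1kI(\Pi\wedge A^k|B^k).
\end{align*}
Likewise $I(E\wedge B_J|A_J)\le\frac1kI(\Pi\wedge B^k|A^k)$, where for $E''$ the chain rule is applied in the reverse order. By \eqref{eq:leakage} and Lemmas \ref{lemma:Markov} and \ref{lemma:continuity}, both choices of $E$ satisfy
\begin{align}
\dv(P_{EA_JB_J},P_{E|G_J}P_{AB})&=o(1), \label{eq:close}\\
I(E\wedge A_J,B_J|G_J)&=o(1). \label{eq:small}
\end{align}
The chain rule gives
\begin{align*}
I(\Pi\wedge A^k,B^k|G^k)=kI(E'\wedge A_J,B_J|G_J)=k\,o(1).
\end{align*}
Consequently,
\begin{align}
I(A^k\wedge B^k|\Pi,G^k)&\ge I(A^k\wedge B^k|G^k)-I(A^k\wedge\Pi|G^k) \nonumber\\
&\ge kI(A\wedge B|G)-k\,o(1). \label{eq:residual}
\end{align}

{\em Step 3: Single-letterization of the loss.}
Let $T=(J,X_{<J},Y_{>J})$, which is independent of $(A_J,B_J)$. Telescoping $H(X_{\le i},Y_{>i}|M_{\le t})$ over $i$ yields the standard identity \cite{CsiKor11}
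\begin{align*}
&H(X^k|M_{\le t})-kH(X_J|T,M_{\le t})\\
&\qquad=H(Y^k|M_{\le t})-kH(Y_J|T,M_{\le t}).
\end{align*}
Denote the common value by $d_t$. If ${\cal P}_2$ sends $M_t$, then
\begin{align*}
\ell_t=kI(M_t\wedge X_J|T,M_{<t})+d_{t-1}-d_t.
\end{align*}
If ${\cal P}_1$ sends it, the same holds with $Y_J$ in place of $X_J$. So the corrections telescope, however the speakers alternate. We have $d_0=0$, and \eqref{eq:small} gives
\begin{align*}
d_{r+1}\le kH(X|G)-kH(X_J|E'')\le k\,o(1).
\end{align*}

Put $E_1=(T,M_1)$ and $E_t=M_t$ for $t\ge2$, so that $E_{\le r+1}$ is $E''$. We have shown that $\frac1k\sum_t\ell_t$ is at least the expression \eqref{eq:loss}, evaluated for $(E_{\le r+1},X_J,Y_J)$, minus $o(1)$. Now replace the joint distribution by $P_{E''|G_J}P_{AB}$. This defines a disclosure of length $r+1$, because $E''$ determines $G_J$. By \eqref{eq:close} and Lemma \ref{lemma:continuity}, each of the two sums in \eqref{eq:loss} changes by $o(1)$. Hence
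\begin{align*}
\sum_{t\le r+1}\ell_t\ge k\sL_{r+1}(F)-k\,o(1).
\end{align*}
Substituting this and \eqref{eq:residual} into \eqref{eq:balance} proves the theorem.
\end{proof}

\section{Recursive Erasure Emulation for BSEC} \label{section:BSEC}

Protocol \ref{protocol-sampling} uses an enormous number of free symbols. We now charge every channel use, so that $1/\Cost(F)$ is an ordinary capacity, measured in instances per use. Let $W_{p,q}$ be the BSEC with erasure probability $p<1$ and crossover probability $q$; the BSC is the case $p=0$. Its Shannon capacity is $C(W_{p,q})=(1-p)(1-H(q))$. By symmetry, assume $q<\frac12$.

Let $\mathrm{OT}(N,\delta)$ denote $1$-out-of-$N$ OT of single bits in which the chosen bit reaches the receiver through a BSC with crossover probability $\frac{1-\delta}{2}$. Once ${\cal P}_2$ has announced the erased positions, $W_{p,q}$ with uniform inputs provides random instances of $\mathrm{OT}(1,\delta_0)$ with $\delta_0=1-2q$, at rate $1-p$. They can be used in either direction, since the joint distribution of input and output is symmetric.

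Protocol \ref{protocol-recursive} doubles $N$. It uses the erasure emulation of \cite{CreKil88,AhlCsi13}. The recursion of \cite{SWY24} applies this emulation again to the discarded positions; we apply it again to the OTs that have been produced.

\begin{protocol}[h]
\caption{From $\mathrm{OT}(N,\delta)$ to $\mathrm{OT}(2N,\frac{2\delta}{1+\delta^2})$} \label{protocol-recursive}
\begin{algorithmic}[1]
\STATE In each of $n$ trials, the sender draws $N$ uniform bits, the receiver draws a uniform index, and they invoke $\mathrm{OT}(N,\delta)$ twice on these inputs. The trial is {\em erased} if the two outputs differ.
\STATE Let $n'=\lfloor n(\frac{1-\delta^2}{2}-\Delta)\rfloor$. The receiver forms at random $n'$ disjoint pairs, each of an erased and an unerased trial, and aborts if this is impossible. It announces each pair in a uniformly random order.
\STATE For each pair, the sender keeps its $2N$ bits. The receiver keeps the position, among these bits, of its choice in the unerased trial, and the output of that trial.
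\end{algorithmic}
\end{protocol}

A trial is erased with probability $\frac{1-\delta^2}{2}$, independently of its inputs. The outputs of an erased trial are independent of the sender's bits. In an unerased trial, the chosen bit is seen with parameter $\frac{2\delta}{1+\delta^2}$. By exchangeability of the trials, the announced list is independent of the order bits. Hence, apart from a vanishing abort probability, we obtain independent random instances of $\mathrm{OT}(2N,\frac{2\delta}{1+\delta^2})$. They accept chosen inputs as in Section \ref{section:review}. As $\Delta\to0$, each consumes $\frac{4}{1-\delta^2}$ invocations.

Call the number of channel uses times $C(W_{p,q})$ the {\em price} of a protocol. Fix the number $\tau$ of levels of the recursion and let $q\to\frac12$. We obtain $\mathrm{OT}(2^\tau,\delta_\tau)$ with $\delta_\tau\sim2^\tau\delta_0$, from asymptotically $4^\tau$ instances of $\mathrm{OT}(1,\delta_0)$. Since $1-H(\frac{1-\delta}{2})\sim\frac{\delta^2}{2\ln2}$, one instance has price
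\begin{align} \label{eq:price}
(1+o(1))\Big(1-H\Big(\frac{1-\delta_\tau}{2}\Big)\Big).
\end{align}
To first order, the recursion loses no capacity.

To remove the remaining errors while keeping $\tau$ bounded, we use three known facts.
\begin{itemize}
\item[(F1)] For every $\eta>0$ there are $d$ and $\gamma>0$ such that, for all large multiples $n$ of $d$, some binary linear code of length $n$ has minimum distance above $6\gamma n$ and is defined by at most $\eta n$ parity checks of weight $d$ \cite{Gal63}.
\item[(F2)] Over $\mathbb{F}_{256}$ there are curves of genera $g_1<g_2<\cdots$, with $g_{i+1}/g_i$ bounded, having at least $14g_i$ rational points \cite{GarSti96}.
\item[(F3)] For finite random variables $(G,E,E')$, one can generate $E$ from $(G,E')$ as a function of $(G,E')$ and an independent finite seed $\Sigma$, so that $H(E|E',\Sigma)\le I+\log(I+1)+4$, where $I=I(E\wedge G|E')$ \cite{LiElG18}.
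\end{itemize}

\begin{theorem} \label{theorem:BSEC}
Let $F$ be deterministic, let $0\le p<1$, and let every use of $W_{p,q}$ have cost $1$. Then
\begin{align*}
\lim_{q\to1/2}C(W_{p,q})\,\Cost(F)=\sK(F).
\end{align*}
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{theorem:converse}. For the upper bound, fix $0<\Delta<1$. Each claim below holds for $q$ close enough to $\frac12$, for either party as the receiver, and with error vanishing as $n\to\infty$ for that fixed $q$.

{\em Step 1: Delivery with few errors.}
Fix $\gamma>0$ and a function $\phi(x,y)$ with a finite domain and $v$-bit values. We claim that $n$ values of $\phi$, on arbitrary inputs, can be sent at price $(1+\Delta)vn$ so that at most $\gamma n$ are received wrongly. The sender learns nothing, and the receiver's view can be simulated from its inputs and the true values.

Group the evaluations into batches of $b$, and let $l=bv$. Choose $\tau$ so that $2^\tau$ is at least the number of possible receiver inputs for a batch. For each such input, the sender encodes the resulting $l$ bits with a code for the BSC with parameter $\delta_\tau$. The receiver reads its own codeword, bit by bit, through $\mathrm{OT}(2^\tau,\delta_\tau)$. The two privacy claims are immediate.

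Take the shortest code length whose total capacity is at least $(1+\Delta/2)l$. For small $\delta_\tau$, the variance of the information density is at most an absolute constant times its mean. By Feinstein's lemma and Chebyshev's inequality, there is a code with maximal error probability $O(1/(\Delta^2l))+2^{-\Delta l/4}$. This is below $\gamma/2$ for a value of $b$ independent of $q$. Thus $\tau$ is independent of $q$, and \eqref{eq:price} gives the stated price. The noise is independent across batches, so the law of large numbers bounds the number of errors.

{\em Step 2: Exact delivery at a constant price.}
We claim that $n$ values of any fixed Boolean function $\phi$ can be delivered at price $c_0n$, where $c_0$ does not depend on $\phi$. We use multiplication of algebraic geometry codes, as in \cite{CheCra06,HIKN08}.

Write $\phi(x,y)=\langle\mathbf{a}(x),\mathbf{b}(y)\rangle$, where $\mathbf{a}(x)$ is a row of the truth table and $\mathbf{b}(y)$ is a unit vector. Take the first curve in (F2) with genus $g\ge n$, so that $g=O(n)$, and pad to $g$ evaluations. Choose distinct rational points $P_\infty$, $Q_1,\ldots,Q_g$, and $P_1,\ldots,P_{10g}$. Let ${\cal L}_1$ and ${\cal L}_2$ be the Riemann--Roch spaces of $3gP_\infty$ and $6gP_\infty$.

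Since $3g-g>2g-2$, functions in ${\cal L}_1$ take arbitrary values at the $Q_i$. The parties can therefore interpolate their vectors locally, obtaining vectors $\tilde{\mathbf{a}},\tilde{\mathbf{b}}$ of functions in ${\cal L}_1$ with $\tilde{\mathbf{a}}(Q_i)=\mathbf{a}(x_i)$ and $\tilde{\mathbf{b}}(Q_i)=\mathbf{b}(y_i)$. The sender also draws $z$ uniformly among the elements of ${\cal L}_2$ that vanish at all $Q_i$. Then $f=\langle\tilde{\mathbf{a}},\tilde{\mathbf{b}}\rangle+z$ is uniform among the elements of ${\cal L}_2$ with $f(Q_i)=\phi(x_i,y_i)$, so it reveals only these values.

Each $f(P_j)$ is a fixed $8$-bit function of $(\tilde{\mathbf{a}}(P_j),z(P_j))$ and $\tilde{\mathbf{b}}(P_j)$. Send these $10g$ values by Step 1 with $\gamma=1/10$. A nonzero element of ${\cal L}_2$ has at most $6g$ zeros, so $g$ errors can be corrected and the receiver finds $f$. The price is at most $160g\le c_0n$.

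{\em Step 3: Exact delivery at the conditional entropy.}
Let $(\tilde X_j,\tilde Y_j)$ be i.i.d.\ finite inputs, and let $\Psi_j$ be a fixed $v$-bit function of $(\tilde X_j,\tilde Y_j)$. We claim that $\Psi^n$ can be delivered to the holder of $\tilde Y^n$ at price
\begin{align*}
n\big[(1+\Delta)(H(\Psi|\tilde Y)+\Delta)+\Delta\big].
\end{align*}
Take $d$ and $\gamma$ from (F1) with $\eta=\Delta/(c_0v)$. Fix a Slepian--Wolf code for $\Psi$ given $\tilde Y$, with constant block length, rate at most $H(\Psi|\tilde Y)+\Delta$, and error probability at most $\gamma$. Send its encoder output for each block by Step 1. With high probability, at most $3\gamma n$ of the decoded values $\Psi_j$ are wrong.

Next, for each of the $v$ bit positions, deliver the syndrome of $\Psi^n$ under the code (F1) by Step 2. This is possible because each parity check is a fixed Boolean function of $d$ pairs of inputs. It adds at most $\Delta n$ to the price and corrects all errors. Both the encoder outputs and the syndromes are functions of $\Psi^n$, so the delivery is secure.

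{\em Step 4: Deterministic disclosure.}
Fix a disclosure and group the instances into blocks of length $m$, written in boldface. We pad with publicly sampled inputs whenever divisibility is needed. For each block and each $t$, one party publishes a seed $\Sigma_t$ given by (F3) for $(\mathbf{G},\mathbf{E}_t,\mathbf{E}_{<t})$. Since $F$ is deterministic, $\mathbf{E}_t$ is a function of $(\mathbf{X},\mathbf{Y},\mathbf{E}_{<t},\Sigma_t)$. We can thus run Protocol \ref{protocol-disclosure} with Step 3 performing every delivery. The seeds and announcements can be simulated from $\mathbf{G}$, so the protocol remains secure.

As $\Sigma_t$ is independent of $(\mathbf{Y},\mathbf{E}_{<t})$, we have
\begin{align*}
&H(\mathbf{E}_t|\mathbf{Y},\mathbf{E}_{<t},\Sigma_t)\\
&=H(\mathbf{E}_t|\mathbf{E}_{<t},\Sigma_t)-I(\mathbf{E}_t,\Sigma_t\wedge\mathbf{Y}|\mathbf{E}_{<t})\\
&\le mI(E_t\wedge G|E_{<t})-mI(E_t\wedge Y|E_{<t})+O(\log m)\\
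&=mI(E_t\wedge X|Y,E_{<t})+O(\log m).
\end{align*}
The last equality uses $I(E_t\wedge G|E_{<t})=I(E_t\wedge X,Y|E_{<t})$. The same bound holds with $X$ and $Y$ exchanged. Finally, $H(V|Y,G)$ and $H(U|X,G)$ equal the last two terms of \eqref{eq:length}. As $m\to\infty$ and $\Delta\to0$, the price per instance is therefore at most \eqref{eq:length} in the limit. Taking the infimum over disclosures gives $\sK(F)$.
\end{proof}

For example, $1$-out-of-$N$ bit OT with independent uniform inputs has $\sK(F)=1$ for every $N\ge2$. Its rate is thus asymptotic to the Shannon capacity as $q\to\frac12$, even though the receiver makes a fresh choice for every bit.

\section{Discussions} \label{section:discussion}

Theorems \ref{theorem:direct} and \ref{theorem:converse} reduce the need for interaction to the behavior of $\sL_r(F)$. We can settle it when $G$ takes the two values $0$ and $1$. Let $\pi=\Pr(G=1)$, and for $0<s<1$ let
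\begin{align*}
\Gamma(a,s)&=\min\{s(1-a),\,a(1-s)\},\\
\sJ_X(s)&=\sum_{x}\frac{(P_{X|G}(x|1)-P_{X|G}(x|0))^2\,\log e}{sP_{X|G}(x|1)+(1-s)P_{X|G}(x|0)},
\end{align*}
where the sum is over the support of $X$. Define $\sJ_Y$ in the same way.

\begin{theorem} \label{theorem:binary}
If $G$ is binary, then
\begin{align} \label{eq:integral}
\sL(F)=\int_0^1\Gamma(\pi,s)\min\{\sJ_X(s),\sJ_Y(s)\}\,ds.
\end{align}
Suppose further that $W$ has a free symbol and $0<\bC<\infty$. If $\sJ_X-\sJ_Y$ does not change sign on $(0,1)$, then $\Cost_{10}(F)=\Cost(F)$. Otherwise, $\Cost_r(F)>\Cost(F)$ for every $r$.
\end{theorem}
\begin{proof}
Let $h(a)$ be the entropy of $aP_{X|G=1}+(1-a)P_{X|G=0}$. Since $h''=-\sJ_X$,
\begin{align*}
h(a)=(1-a)h(0)+ah(1)+\int_0^1\Gamma(a,s)\sJ_X(s)\,ds.
\end{align*}
For a disclosure of length $r$, the posteriors $\xi_t=\Pr(G=1|E_{\le t})$ form a martingale that starts at $\pi$ and ends in $\{0,1\}$. The Markov condition gives $H(X|E_{\le t})=\mathbb{E}[h(\xi_t)]$. Therefore
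\begin{align*}
I(E_t\wedge X|E_{<t})&=\int_0^1w_t(s)\sJ_X(s)\,ds,\\
\mbox{where}\quad w_t(s)&=\mathbb{E}[\Gamma(\xi_{t-1},s)-\Gamma(\xi_t,s)],
\end{align*}
and likewise for $Y$. Each $w_t$ is $2$-Lipschitz, and it is nonnegative because $\Gamma$ is concave in $a$. Also $\sum_tw_t=\Gamma(\pi,\cdot)$. Hence the loss is at least the integral in \eqref{eq:integral}.

If the sign does not change, the disclosure $E_1=G$ with a suitable speaker attains the integral. Theorem \ref{theorem:direct} with $r=1$ then gives the claim on ten messages.

Now suppose that the sign changes at $s^*$, and put $\zeta=\Gamma(\pi,s^*)/r$. Some $t$ has $w_t(s^*)\ge\zeta$, so $w_t\ge\zeta/2$ within distance $\zeta/4$ of $s^*$. Whoever speaks at time $t$, the loss uses the strictly larger of $\sJ_X$ and $\sJ_Y$ on one side of $s^*$. The loss thus exceeds the integral by a positive amount depending only on $F$ and $r$.

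It remains to approach the integral in this case. Take a finite grid in $[0,1]$ containing $0$, $\pi$, and $1$, and let the speakers alternate. Assign an interior grid point to ${\cal P}_2$ if $\sJ_X\le\sJ_Y$ there, and to ${\cal P}_1$ otherwise. If $\xi_{t-1}$ is assigned to the current speaker, let $E_t$ be a bit that moves the posterior to one of the two neighboring grid points. Such a bit can be generated from $(G,E_{<t})$ by Bayes' rule. Otherwise let $E_t$ be constant. Finish with $E_r=G$. The walk is absorbed almost surely, so the loss of this last step vanishes as $r\to\infty$.

A move from a grid point contributes to $w_t$ only between its two neighbors. The remaining excess over \eqref{eq:integral} is therefore at most the integral of the bounded function $\Gamma(\pi,\cdot)|\sJ_X-\sJ_Y|$ over the points within one mesh width of a zero of $\sJ_X-\sJ_Y$. This rational function has finitely many zeros, so the excess vanishes with the mesh. We conclude that \eqref{eq:integral} holds and that $\sL_r(F)>\sL(F)$ for all $r$. Theorems \ref{theorem:main} and \ref{theorem:converse} give the last claim.
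\end{proof}

\begin{example}
Let $X$ and $Y$ be independent uniform bits, and let both parties obtain their AND. Then $G$ is the output and $\sJ_X=\sJ_Y$, so
\begin{align*}
\sK(F)=I(X\wedge Y|G)+I(G\wedge X)=\tfrac12.
\end{align*}
A secure AND over the Gaussian channel therefore takes energy exactly $\frac12N_0\ln2$ per instance. The bound \eqref{eq:known} gives only about $0.189\,N_0\ln2$.
\end{example}

\begin{example}
Consider a small instance of the millionaires' problem \cite{Yao82}. Let $X$ be uniform on $\{0,1\}$, let $Y$ be independent of $X$ with distribution $(\frac16,\frac23,\frac16)$ on $\{0,1,2\}$, and let both parties learn whether $X<Y$. Then $G$ is the output and $\pi=\frac12$. The channel from $G$ to $X$ is, up to relabeling, a BSC with crossover probability $\frac16$. The channel from $G$ to $Y$ is an erasure channel with erasure probability $\frac23$. With $u=2s-1$,
\begin{align*}
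\sJ_X(s)=\frac{16\log e}{9-4u^2}, \qquad \sJ_Y(s)=\frac{4\log e}{3(1-u^2)}.
\end{align*}
These functions cross at $u^2=\frac38$. Evaluating \eqref{eq:integral} gives $\sK(F)\approx0.611$, whereas $\sK_1(F)=H(\frac16)\approx0.650$ and $I(A\wedge B|G)\approx0.317$. Over every channel covered by Theorem \ref{theorem:main}, no bounded number of rounds attains the minimum cost of this comparison.
\end{example}

Several questions are not answered here. For OT itself $G$ is constant, so Theorem \ref{theorem:converse} does not depend on $r$. It therefore does not decide the question on rounds that was raised for string OT in \cite{SWY24}. We have not extended Theorem \ref{theorem:BSEC} to randomized functionalities, and it gives no exact value at a fixed crossover probability. The minimum cost for worst-case inputs, or against an active adversary, also remains to be determined.

\end{document}
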